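\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered,algo2e]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\srf}{\mathrm{SRF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{List-decoded Prony's method for optimal super-resolution with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a train of $n$ impulses from noisy spectral samples in a band $[-\Omega,\Omega]$, when impulses may be much closer than $1/\Omega$. The Decimated Prony's Method is known to reach the min-max error rates for a single generic cluster under uniformly bounded noise, at a cost at least quadratic in $\Omega$. We show that this guarantee fails for general configurations, and we replace the histogram step of the method by a list decoder. For fixed $n$, the resulting deterministic algorithm reads $O(\log\Omega)$ samples, performs $O(\log^2\Omega)$ operations and applies to every node geometry. It attains the min-max rates for both nodes and amplitudes, even if an adversary overwrites any fixed fraction $\rho<1/2$ of the samples. The limit $1/2$ and the order of the number of samples are best possible.
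\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} super-resolution (SR) \cite{donoho} asks for the distinct nodes $x_j\in[-\frac12,\frac12]$ and the nonzero complex amplitudes $\alpha_j$ of an impulse train, given values of
\begin{equation}\label{eq:data}
g(\omega)=F(\omega)+e(\omega),\quad F(\omega)=\sum_{j=1}^n\alpha_j\chi(x_j\omega),
\end{equation}
for $|\omega|\le\Omega$. Here $\chi(t):=\exp(2\pi\mathrm{j}t)$, and the noise is usually assumed to satisfy $\|e\|_\infty\le\epsilon$. The model is common to line spectral estimation, array processing and sparse deconvolution. When the minimal separation $\Delta$ of the nodes is below $1/\Omega$, noise is amplified by a power of $\srf:=(\Omega\Delta)^{-1}$. The exact powers were found in \cite{bgy}.

Katz, Diab and Batenkov \cite{dpm} introduced the Decimated Prony's Method (DPM), of cost $O(\Omega^2+\Delta^{-1})$. They proved that it reaches these limits for one generic cluster, and conjectured the same in general. Diab \cite{diab} gave a variant of cost $O(\Omega\log\Omega)$, whose optimality is supported by experiments. Recently Huang and Liu \cite{huangliu}, improving on \cite{llf}, proved that ESPRIT locates well-separated clusters at the min-max rate of the largest cluster. Their result uses $\Omega+1$ samples and gives a common error bound for all nodes.

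None of these guarantees allows even one sample to be arbitrarily wrong. Results that do allow such outliers concern other regimes. Convex demixing \cite{demix} needs separated nodes and randomly placed outliers. Chen and De \cite{chende} treat nodes on the Rayleigh grid; for adversarial outliers they need quantized amplitudes and time polynomial in $\Omega$. Kaltofen and Pernet \cite{kp} assume that the remaining samples are exact. Finally, the sublinear algorithm of \cite{ckps} needs no separation, but it works with $L^2$-bounded noise and approximates $F$ rather than its parameters.

In this work we construct the List-decoded Prony's Method (LPM, Sect.~\ref{sec:lpm}). It comes with a separate error bound for each node and amplitude of an arbitrary configuration, and these bounds reduce to the rates of \cite{bgy} for clusters. It tolerates any fraction $\rho<1/2$ of adversarial outliers, and its cost is $O(\log^2\Omega)$ regardless of $\Delta$. To our knowledge, it is the first algorithm shown to attain the min-max rates in the presence of outliers. The result is theoretical, and its constants are very large.

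\section{Towards robust optimal algorithms}\label{sec:towards}

Throughout, $n$ is known and $\Omega\ge2$. The distance from a real $t$ to $\Z$ is denoted by $\|t\|$. The symbols $\lessapprox,\gtrapprox,\asymp$ hide constants independent of $\Omega,\Delta,\epsilon$. The {\bf min-max error} of a parameter is the smallest worst-case error of any estimator, over a class of signals and over all $\|e\|_\infty\le\epsilon$. Our benchmark is the following result, which is not used in the proofs.

\begin{thm}[{\cite[Thm.~2.10]{bgy}}]\label{thm:minmax}
Consider signals with $|\alpha_j|\asymp1$, in which $\ell\ge2$ nodes have mutual distances $\asymp\Delta\lessapprox1/\Omega$ and all other distances exceed a large multiple of $1/\Omega$. Let $\epsilon\lessapprox\srf^{1-2\ell}$. The largest min-max errors within the cluster are $\asymp\srf^{2\ell-2}\epsilon/\Omega$ for nodes and $\asymp\srf^{2\ell-1}\epsilon$ for amplitudes. Outside the cluster they are $\asymp\epsilon/\Omega$ and $\asymp\epsilon$.
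\end{thm}

{\bf Prony's method} takes numbers $m_0,\dots,m_{2n-1}$ and finds $q(z)=\sum_{l=0}^nq_lz^l$ with $q_n=1$ and $\sum_lq_lm_{k+l}=0$ for $0\le k<n$. It returns the roots $\tilde z_j$ of $q$, and the weights $\tilde b_j$ solving
\begin{equation}\label{eq:interp}
\textstyle\sum_{j=1}^n\tilde b_j\tilde z_j^k=m_k
\end{equation}
for $0\le k<n$. We say that it \emph{succeeds} if the Hankel matrix $(m_{k+l})_{k,l<n}$ is invertible and the roots are simple and nonzero. Then \eqref{eq:interp} holds for all $k<2n$, because both sides obey the same recurrence.

DPM applies Prony's method to $\{g(k\lambda)\}_{k<2n}$ for $N_\lambda$ equispaced values of $\lambda$, from $\frac{\Omega}{2(2n-1)}$ to $\frac{\Omega}{2n-1}$. Each run determines the nodes only modulo $1/\lambda$, and all the resulting {\bf aliases} in $[-\frac12,\frac12]$ enter a histogram with $N_b$ bins. DPM selects the $n$ fullest bins and the largest $\lambda$ having an alias in each of them. It returns those aliases.

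\begin{thm}[\cite{dpm}]\label{thm:dpm}
Let all nodes form one cluster, each at distance $\gtrapprox\Delta$ from the bin edges. Then DPM with a suitable $N_\lambda=O(\Omega)$ and $N_b=3/\Delta$ achieves the rates of Theorem~\ref{thm:minmax} with $\ell=n$.
\end{thm}

The extension to general configurations was conjectured in \cite{dpm} and \cite[Sect.~1.2]{kdb}. With constants uniform in the signal and in $\epsilon$, it is false already for a pair and a singleton.

\begin{prop}\label{prop:counter}
Let $\Omega\ge20$, $\Delta\le1/\Omega$, $N_\lambda\ge2$, $N_b$ and $A>0$ be arbitrary. There is a signal with $n=3$, unit amplitudes, $x_2-x_1=\Delta$ and $x_3-x_2\ge\frac15$ with the following property. For every small enough $\epsilon>0$, some noise with $\|e\|_\infty\le\epsilon$ makes DPM either fail or commit a node error larger than $A\epsilon/\Omega$.
\end{prop}

The reason is that a histogram does not notice a near-collision of two decimated nodes when the noise is small. Accuracy has to be tested in another way, and we proceed as follows:
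\begin{enumerate}
\itemsep0em
\item sample on short equispaced blocks, many of which must contain an outlier-free arithmetic progression;
\item use the Prony solutions only to find a short list of approximate node positions;
\item dealias each solution against this list, and keep the one with the smallest quantile of residuals.
\end{enumerate}

Several ingredients are borrowed. Decimation with collision avoidance comes from \cite{bgy,dpm}; see also \cite{vexpa}. Running Prony's method on error-free progressions was proposed, for exact data, in \cite{kp}. Dealiasing by Chinese remaindering appears in \cite{xialiu,iwen}, and our lattice decoder is an adaptation of those in \cite{grs,boneh}. The two-level sampling design follows the pattern of concatenated codes and of the thin sets in \cite{aikps}. The final selection is a form of least median regression \cite{rousseeuw}. Our contribution is a way to combine them without losing any power of $\srf$ or $\Omega$.

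In place of a cluster model we use the following quantities.

\begin{defn}
Let $\delta_{jk}:=\min\{1,\Omega|x_j-x_k|\}$, and
\[
\Pi_j:=\prod_{k\ne j}\delta_{jk},\quad \delta_j:=\min_{k\ne j}\delta_{jk},\quad
\epsilon_*:=\min_j|\alpha_j|\Pi_j^2\delta_j .
\]
For $n=1$ we set $\Pi_1=\delta_1=1$.
\end{defn}

\section{List-decoded Prony's method}\label{sec:lpm}

Fix the outlier fraction $0\le\rho<\frac12$. Let $\mathrm{ap}(L)$ be the largest size of a subset of $\{0,\dots,L-1\}$ without an arithmetic progression of $2n$ distinct terms. Szemer\'edi's theorem \cite{szemeredi} states that $\mathrm{ap}(L)/L\to0$. We can therefore fix $L=L(n,\rho)\ge2n$ with
\[
\gamma:=1-2\rho-\mathrm{ap}(L)/L>0,
\]
and put $K:=\lceil1000nL^3/\gamma\rceil$. For $\rho\le\frac1{8n}$ that theorem is not needed: we take $L=2n$, which gives $\gamma\ge\frac1{4n}$ and $K=O(n^5)$. The other parameters, which we have not optimized, are
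\begin{gather*}
\beta=K^{-10},\quad\kappa=K^{-21},\quad\eta=K^{-22},\\
\bar\lambda=\Omega/K,\quad W=\bar\lambda/\eta=K^{21}\Omega,\\
P=\lceil K^{43}\ln W\rceil,\quad R=\lceil\beta^{-2}\ln(6P)\rceil .
\end{gather*}
Let $\mathcal P$ be the set of primes in $(P,2P]$ and $\nu:=|\mathcal P|$. The prime counting bounds of \cite{rs} give
\begin{equation}\label{eq:primes}
P/2\le\nu\ln P\le2P .
\end{equation}

{\bf Sampling.} For each $p\in\mathcal P$, Lemma~\ref{lem:sub} in the Appendix supplies a sequence of $R$ elements of $I_p:=\Z\cap[\eta p/2,\eta p]$. Enumerate the $N:=\nu R$ resulting pairs as $(p_i,a_i)$, $1\le i\le N$. The $i$-th decimation parameter and {\bf block} are
\[
\lambda_i:=Wa_i/p_i\in[\bar\lambda/2,\bar\lambda],\quad S_i:=\{\tau_i+k\lambda_i\}_{k=0}^{L-1}.
\]
We call $S_i$ a block of the prime $p_i$. The offsets $\tau_i\in[-\Omega,\Omega-L\bar\lambda]$ are arbitrary, provided that the blocks are disjoint. One valid choice is $\tau_i=-iW/(4P^2N)$, since unequal numbers of the form $k\lambda_i$ differ by at least $W/(4P^2)$. We sample $g$ on $S:=\bigcup_iS_i$.

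A {\bf progression} is a set $\{\omega_0+kh\}_{k=0}^{2n-1}$, $h>0$, contained in one block $S_i$. Thus $h=d\lambda_i$ for an integer $1\le d<L$, and a block contains at most $L^2$ progressions.

{\bf Voting.} We run Prony's method on the samples of every progression, and drop those on which it does not succeed. Let $Y_i\subset\R/\Z$ consist of all $y$ with $\chi(dy)=\tilde z/|\tilde z|$, where $\tilde z$ is a root obtained from a progression of step $d\lambda_i$ in $S_i$. Then $|Y_i|\le nL^3$. A block $S_i$ of $p$ \emph{votes} for $X\in\Z/p\Z$ if $\|a_iX/p-y\|\le\eta$ for some $y\in Y_i$. Let $\mathcal L_p$ be the set of residues with at least $\gamma R/4$ votes. We will show that $|\mathcal L_p|\le K^8$ for any data.

{\bf Decoding.} Put $M:=\prod_{p\in\mathcal P}p$ and $D:=K^9$. By Chinese remaindering, find a monic $f\in\Z[z]$ of degree $K^8$, with coefficients in $[0,M)$, which vanishes modulo $p$ on $\mathcal L_p$ for every $p$. The coefficient vectors of
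\begin{equation}\label{eq:lattice}
Mz^k\ \ (0\le k<K^8),\qquad z^kf\ \ (0\le k<D-K^8)
\end{equation}
span a lattice in $\Z^D$ of determinant $M^{K^8}$. The LLL algorithm \cite{lll} finds a nonzero lattice vector of length at most $2^{(D-1)/4}\det^{1/D}$. This is a polynomial $Q\ne0$ with coefficients bounded by $2^DM^{1/K}$. The list of approximate positions is
\begin{equation}\label{eq:list}
\mathcal C:=\{X/W:\ X\in\Z,\ |X|\le W,\ Q(X)=0\}.
\end{equation}
It has fewer than $K^9$ elements.

{\bf Selection.} For each retained progression and each of its roots $\tilde z_j$, choose $\xi_j\in\mathbb C$ with $\chi(h\xi_j)=\tilde z_j$ and $\re\xi_j$ nearest to $\mathcal C$. The {\bf model} of the progression is
\begin{equation}\label{eq:model}
G(\omega)=\sum_{j=1}^n\tilde\alpha_j\chi(\xi_j\omega),\quad\tilde\alpha_j:=\tilde b_j\chi(-\xi_j\omega_0).
\end{equation}
Its {\bf score} is the $\lceil(1-\rho)|S|\rceil$-th smallest of the residuals $|G(\omega)-g(\omega)|$, $\omega\in S$. The $\xi_j$ are kept complex at this stage, so that $G$ still interpolates the samples it was computed from. All ties are broken arbitrarily.

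\begin{algorithm2e}[hbt]
\caption{List-decoded Prony's method}\label{alg:lpm}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$n,\rho,\Omega$ and $\{g(\omega)\}_{\omega\in S}$}
\Output{Estimates $\{\tilde x_j,\tilde\alpha_j\}_{j=1}^n$ and a model $\tilde G$}
Run Prony's method on every progression\;
Form the sets $Y_i$ and $\mathcal L_p$\;
Reduce the lattice \eqref{eq:lattice} and compute $\mathcal C$ by \eqref{eq:list}\;
Form the models \eqref{eq:model}, dropping those with some $|\re\xi_j|>1$ (fail if $\mathcal C=\emptyset$ or none remains)\;
Let $\tilde G$ be a model of least score\;
\KwRet{$\tilde G$, its amplitudes $\tilde\alpha_j$, and $\tilde x_j=\re\xi_j$}
\end{algorithm2e}

The algorithm is told neither $\epsilon$ nor $\Delta$. Our main result, proved in the Appendix, is the following.

\begin{thm}\label{thm:main}
For every $n\ge1$ and $0\le\rho<\frac12$ there are $c,C>0$, depending only on $n$ and $\rho$, such that the following holds for all $\Omega\ge2$ and all signals \eqref{eq:data}. Suppose that $0<\epsilon\le c\,\epsilon_*$, and that $|e(\omega)|\le\epsilon$ at all but at most $\rho|S|$ points of $S$. Then Alg.~\ref{alg:lpm} does not fail, and after relabeling its output satisfies, for every $j$,
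\begin{equation}\label{eq:main}
|\tilde x_j-x_j|\le\frac{C\epsilon}{\Omega|\alpha_j|\Pi_j^2},\qquad
|\tilde\alpha_j-\alpha_j|\le\frac{C\epsilon}{\Pi_j^2\delta_j}.
\end{equation}
Moreover, $|\tilde G-F|\le C\epsilon$ on all of $[-\Omega,\Omega]$. The algorithm uses $K^{O(1)}\log\Omega$ samples and $K^{O(1)}\log^2\Omega$ operations.
\end{thm}

To compare with Theorems~\ref{thm:minmax} and~\ref{thm:dpm}, let $\srf\ge1$ and $|\alpha_j|\gtrapprox1$. Let the nodes form any number of clusters at mutual distances $\gtrapprox1/\Omega$, and let $\ell_j$ be the size of the cluster of $x_j$. Then $\Pi_j\gtrapprox\srf^{1-\ell_j}$ and $\delta_j\ge\srf^{-1}$, while $\delta_j\gtrapprox1$ if $\ell_j=1$. For $\epsilon\lessapprox\srf^{1-2\max_j\ell_j}$ we obtain
\begin{align*}
|\tilde x_j-x_j|&\lessapprox\srf^{2\ell_j-2}\epsilon/\Omega,\\
|\tilde\alpha_j-\alpha_j|&\lessapprox\begin{cases}\srf^{2\ell_j-1}\epsilon&\ell_j>1,\\ \epsilon&\ell_j=1.\end{cases}
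\end{align*}
Thus outliers change only the constants in the rates and in the noise threshold of Theorem~\ref{thm:minmax}. The outlier fraction and the number of samples are also sharp.

\begin{prop}\label{prop:sharp}
(a) For any finite sampling set $S$, any two signals can produce identical data if $\lceil|S|/2\rceil$ outliers are allowed.

(b) Fix $n,c,C$. A deterministic method, adaptive or not, which guarantees \eqref{eq:main} whenever $\|e\|_\infty\le\epsilon\le c\,\epsilon_*$ needs $\gtrapprox\log\Omega$ samples as $\Omega\to\infty$.
\end{prop}

With random offsets, the hypothesis on the noise can be stated without reference to $S$.

\begin{cor}\label{cor:band}
Let $e$ be a fixed measurable function with $|e|\le\epsilon$ outside a set of measure at most $2\rho_0\Omega$, where $\rho_0<\frac12$. Run LPM with $\rho=(1+2\rho_0)/4$ and with independent offsets uniform in $[-\Omega,\Omega-L\bar\lambda]$. If $0<\epsilon\le c\,\epsilon_*$, then the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-1/\Omega$.
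\end{cor}

By Markov's inequality with $\rho_0=\frac14$, one may take $\epsilon$ to be four times the mean of $|e|$ over the band.

We now count operations. Unit cost is charged for arithmetic, rounding, comparisons, elementary functions and, as in \cite{dpm}, a call of Prony's method. By \eqref{eq:primes}, $|S|=L\nu R\le K^{O(1)}\log\Omega$. Step~1 makes at most $NL^2$ calls. Step~2 tests at most $2P$ residues against each $Y_i$, at cost $O(PNnL^3)$. On a basis with entries at most $M$, LLL takes $D^{O(1)}\log M$ operations on integers with $D^{O(1)}\log M$ bits \cite{lll}, and here $\log M=O(P)$. Computing $f$, and finding the integer roots of $Q$ by bisection with Sturm sequences, cost $K^{O(1)}\log\Omega$. Steps~4 and~5 evaluate at most $NL^2$ models at $|S|$ points each, and use linear-time selection. The \emph{total cost} is $K^{O(1)}\log^2\Omega$. The set $S$ does not depend on the data, and is built once in $(K\log\Omega)^{O(1)}$ operations. For $\rho\le\frac1{8n}$ all these counts are polynomial in $n$.

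\section{Discussion}

LPM establishes what is possible asymptotically. The powers of $K$ make it impractical as it stands, and we report no experiments. For fixed $\rho$ and growing $n$, the block length is governed by Szemer\'edi's theorem, and we do not know how to keep the cost polynomial in $n$. Some dependence of $c$ on $n$ is unavoidable, since sparse exponential sums can be nearly concentrated on a small part of the band \cite{chende}. Like DPM, the method samples at non-integer frequencies. The ESPRIT bound of \cite{huangliu} uses integer frequencies and has far smaller constants. It also remains valid at noise levels larger by a factor $\srf$, where individual cluster nodes need not be resolved.

\appendix

We prove Theorem~\ref{thm:main} first, and then the remaining statements. In the proof of the theorem and its lemmas, hidden constants depend only on $n$ and $\rho$. In particular, $K\lessapprox1$ and $\kappa\gtrapprox1$.

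\subsection{The sampling design}

\begin{lem}\label{lem:sub}
For each $p\in\mathcal P$ one can compute, in $(K\log\Omega)^{O(1)}$ operations, a sequence of $R$ elements of $I_p$ with the following property. For all $\theta\in\R$ and $w\in\{2\eta,\kappa\}$, the proportion of its terms $a$ with $\|a\theta\|\le w$ exceeds the corresponding proportion in $I_p$ by at most $\beta$.
\end{lem}
\begin{proof}
We use the method of conditional expectations. For fixed $w$, the set $T=\{a\in I_p:\|a\theta\|\le w\}$ changes only at the at most $2p^2$ points $\theta\in\R/\Z$ where some $\|a\theta\|$ equals $w$. Hence at most $8p^2\le32P^2$ sets $T$ occur in all, and they can be listed. Choose the terms $a^{(1)},a^{(2)},\dots$ successively, so that $a^{(k)}$ minimizes
\[
\Phi_k=\sum_T\exp\Big(4\beta\sum_{l\le k}\big(\mathbf 1_T(a^{(l)})-|T|/|I_p|\big)\Big).
\]
By Hoeffding's lemma \cite{hoeffding}, the average of $\Phi_k$ over $a^{(k)}\in I_p$ is at most $\exp(2\beta^2)\Phi_{k-1}$. Therefore
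$\Phi_R\le32P^2\exp(2\beta^2R)<\exp(4\beta^2R)$, and every inner sum in $\Phi_R$ is less than $\beta R$.
\end{proof}

Next is a version of a classical lemma of Vinogradov (cf.\ \cite[Lemma~3.2]{greentao}).

\begin{lem}\label{lem:vino}
Let $0<b\le1$ and $0<w\le b/8$, and let $I$ consist of $H\ge2/b$ consecutive integers. If $\|a\theta\|\le w$ for at least $bH$ elements $a\in I$, then $\|q\theta\|\le32w/(b^2H)$ for some integer $1\le q\le2/b$.
\end{lem}
\begin{proof}
Two of these elements differ by some $1\le q\le H/(bH-1)\le2/b$. Thus $s:=\|q\theta\|\le2w$, and we may assume $s>0$. On a residue class modulo $q$ in $I$, the numbers $a\theta$ agree modulo $1$ with an arithmetic progression of step $\pm s$ and diameter at most $sH/q$. It meets at most $sH/q+2$ intervals $[k-w,k+w]$, $k\in\Z$, each in at most $2w/s+1\le4w/s$ terms. Summing over the classes gives $bH\le4wH+8wq/s$. Since $4w\le b/2$, we get $s\le16wq/(bH)$.
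\end{proof}

We apply this with $I=I_p$, for which $H\ge\eta p/3\ge2/\beta$.

\begin{prop}\label{prop:design}
(a) If $y\in\R$ and $1/(2\bar\lambda)\le|y|\le2L$, then $\|\lambda_iy\|\le\kappa$ for at most $3\beta N$ indices $i$.

(b) For any data, $|\mathcal L_p|\le K^8$ for all $p\in\mathcal P$.

(c) If $X\in\Z$, $|X|\le W$, and $X\bmod p\in\mathcal L_p$ for at least $\gamma\nu/4$ primes $p\in\mathcal P$, then $X/W\in\mathcal C$.
\end{prop}
\begin{proof}
(a) Put $t=Wy$, so that $\lambda_iy=a_it/p_i$ and $|t|\ge1/(2\eta)$. Call $p$ exceptional if more than $2\beta R$ of its blocks satisfy $\|\lambda_iy\|\le\kappa$. For such $p$, apply Lemmas~\ref{lem:sub} and~\ref{lem:vino} with $\theta=t/p$, $b=\beta$, $w=\kappa$. They give $1\le q\le2/\beta$ and a multiple $v$ of $p$ with
\[
|qt-v|\le\frac{96\kappa}{\beta^2\eta}=\frac{96}{K\eta}<\frac1{2\eta}.
\]
It follows that $0<|v|\le2q|t|\le8LW/\beta\le W^2$. For our fixed $t$, at most $2/(\beta\eta)=2K^{32}$ integers $v$ can arise in this way. Each has at most $2\ln W/\ln P$ divisors in $\mathcal P$. By \eqref{eq:primes}, the number of exceptional primes is at most
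\[
4K^{32}\frac{\ln W}{\ln P}\le\frac{4P}{K^{11}\ln P}\le\beta\nu .
\]
They contribute at most $\beta N$ indices, and the other primes at most $2\beta N$.

(b) Call $t\in\Z/p\Z$ resonant if $\|a_it/p\|\le2\eta$ for more than $2R/K^2$ blocks of $p$. The resonant residues form a symmetric set containing $0$. For resonant $t$, Lemmas~\ref{lem:sub} and~\ref{lem:vino} with $b=K^{-2}$, $w=2\eta$ give $1\le q\le2K^2$ with $\dist(qt,p\Z)\le192K^4$. Since $q$ is invertible modulo $p$, there are at most $2K^2(384K^4+1)\le K^7$ resonant residues.

Suppose $|\mathcal L_p|>K^8$. We can then greedily pick $K$ elements of $\mathcal L_p$ whose pairwise differences are not resonant, and count as in the Johnson bound. For each picked $X$ and each block $S_i$ voting for it, record one pair $(i,y)$, $y\in Y_i$, witnessing the vote. Each $X$ has at least $\gamma R/4$ pairs, and two different $X$ share at most $2R/K^2$ pairs. At most $nL^3R$ pairs exist, so
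\[
nL^3R\ge\frac{K\gamma R}4-\binom K2\frac{2R}{K^2}\ge(250nL^3-1)R,
\]
a contradiction.

(c) Every polynomial in \eqref{eq:lattice} vanishes modulo $p$ on $\mathcal L_p$, and hence so does $Q$. Thus $Q(X)$ is divisible by an integer that is at least $P^{\gamma\nu/4}$. On the other hand $M\le P^{2\nu}$, and $D\ln(4W)\le\nu\ln P/K$ by \eqref{eq:primes}. Therefore
\[
|Q(X)|\le(4W)^DM^{1/K}\le P^{3\nu/K}<P^{\gamma\nu/4},
\]
and $Q(X)=0$.
\end{proof}

\begin{defn}
Let $Z\subset[-1,1]$ be a finite set containing all the nodes. A progression of step $h$ is {\bf collision-avoiding for $Z$} if, for all $j$ and all $\zeta\in Z$,
\begin{equation}\label{eq:avoid}
h|x_j-\zeta|\ge\tfrac12\ \Longrightarrow\ \|h(x_j-\zeta)\|>\kappa .
\end{equation}
\end{defn}

\begin{lem}\label{lem:many}
Let $|Z|\le2K^9$, and let $T\subset S$ satisfy $|T|\ge(1-2\rho)|S|$. Then at least $\gamma N/2$ blocks contain a progression which lies in $T$ and is collision-avoiding for $Z$.
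\end{lem}
\begin{proof}
If $N'$ blocks contain a progression lying in $T$, then $|T|\le N'L+N\,\mathrm{ap}(L)$. Hence $N'\ge\gamma N$. Suppose that a progression of step $d\lambda_i$ in $S_i$ violates \eqref{eq:avoid}. Then $y=d(x_j-\zeta)$ satisfies $1/(2\bar\lambda)\le|y|\le2L$ and $\|\lambda_iy\|\le\kappa$. There are at most $2nLK^9$ triples $(d,j,\zeta)$. By Prop.~\ref{prop:design}(a), violations occur in at most $6nLN/K\le\gamma N/2$ blocks.
\end{proof}

The lemma holds for all $T$ and $Z$, so both may depend on the data.

\subsection{A single progression}

The next lemma extends the accuracy bounds of \cite{kdb} from clusters to arbitrary nodes. As in that work, the roots are located by Rouch\'e's theorem.

\begin{lem}\label{lem:prony}
Let $z_1,\dots,z_n$ be distinct points of the unit circle, $b_j\ne0$, $\epsilon>0$, and $|m_k-\sum_jb_jz_j^k|\le\epsilon$ for $0\le k<2n$. Put $\phi_j(z)=\prod_{k\ne j}(z-z_k)$ and
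\[
\sigma_j=\min\{1,\min_{k\ne j}|z_j-z_k|\},\quad r_j=\frac{4^{n+1}\epsilon}{|b_j||\phi_j(z_j)|^2}.
\]
If $r_j\le\sigma_j/(8n)$ for all $j$, then Prony's method succeeds, and after relabeling
\[
|\tilde z_j-z_j|<r_j,\qquad|\tilde b_j-b_j|\lessapprox\frac{\epsilon}{|\phi_j(z_j)|^2\sigma_j}.
\]
\end{lem}
\begin{proof}
On polynomials of degree less than $2n$, define linear functionals by $\mathcal M(z^k)=m_k$ and $E(\psi)=\mathcal M(\psi)-\sum_jb_j\psi(z_j)$. Then $|E(\psi)|$ is at most $\epsilon$ times the sum of the moduli of the coefficients of $\psi$. This is at most $4^n\epsilon$ if $\psi$ is monic with all roots on the unit circle.

Let $\phi=\prod_k(z-z_k)$. The $\phi_k$ form a basis of the polynomials of degree less than $n$, so we may seek $q$ in the form $\phi+\sum_ku_k\phi_k$. The Hankel system is equivalent to $\mathcal M(q\phi_j)=0$ for all $j$, that is,
\[
b_j\phi_j(z_j)^2u_j+\sum_kE(\phi_j\phi_k)u_k=-E(\phi\phi_j).
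\]
Dividing by $b_j\phi_j(z_j)^2$ gives $(I+B)u=v$ with $|B_{jk}|,|v_j|\le r_j/4\le1/(32n)$. This system is uniquely solvable, so the Hankel matrix is invertible. Also $\|u\|_\infty\le1/n$, and the $j$-th equation then gives $|u_j|\le r_j/2$.

The discs $|z-z_j|\le r_j$ are disjoint and miss the origin. On the boundary of the $j$-th disc, $|z-z_k|\ge\frac78\sigma_k$ for $k\ne j$. Hence, on this boundary,
\[
\Big|\frac{q(z)}{\phi(z)}-1\Big|\le\sum_k\frac{|u_k|}{|z-z_k|}\le\frac12+\sum_{k\ne j}\frac{4r_k}{7\sigma_k}<1 .
\]
By Rouch\'e's theorem, each open disc contains exactly one root $\tilde z_j$. In particular, the method succeeds.

Finally, take $\psi=\prod_{k\ne j}(z-z_k)(z-\tilde z_k)$. Since \eqref{eq:interp} holds for $k<2n$,
\[
\tilde b_j\psi(\tilde z_j)=\mathcal M(\psi)=b_j\psi(z_j)+E(\psi),\quad|E(\psi)|\le9^n\epsilon .
\]
At $\tilde z_j$, both linear factors with index $k$ have modulus at least $\frac34|z_j-z_k|$. Each changes by less than $r_j$ when $\tilde z_j$ is replaced by $z_j$. So $|\psi(\tilde z_j)|\gtrapprox|\phi_j(z_j)|^2$ and $|\psi(z_j)/\psi(\tilde z_j)-1|\lessapprox r_j/\sigma_j$. We conclude that $|\tilde b_j-b_j|\lessapprox|b_j|r_j/\sigma_j+\epsilon/|\phi_j(z_j)|^2$, which gives the claim.
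\end{proof}

\begin{prop}\label{prop:one}
There are $c_0,C_0>0$, depending only on $n,\rho$, with the following property. Let the progression $\{\omega_0+kh\}$ be collision-avoiding for $Z$. Let $0<\epsilon\le c_0\epsilon_*$ and $|m_k-F(\omega_0+kh)|\le\epsilon$ for $0\le k<2n$. Then Prony's method succeeds on $(m_k)$. Its output can be labeled and written as $\tilde z_j=\chi(h\xi_j^\circ)$, $\tilde b_j=\alpha_j^\circ\chi(\omega_0\xi_j^\circ)$, where:

(i) $|\xi_j^\circ-x_j|\le1/(2W)$, and the pairs $(\xi^\circ_j,\alpha^\circ_j)$ satisfy the bounds \eqref{eq:main} with constant $C_0$;

(ii) $\dist(\re\xi_j^\circ+k/h,\,Z)>1/W$ for all integers $k\ne0$;

(iii) $G^\circ(\omega):=\sum_j\alpha_j^\circ\chi(\xi_j^\circ\omega)$ satisfies $|G^\circ-F|\le C_0\epsilon$ on $[-\Omega,\Omega]$.
\end{prop}
\begin{proof}
Note that $\Omega/(2K)\le h\le L\bar\lambda$, so $h/W\le L\eta\le\kappa/2$.

(i) Put $z_j=\chi(hx_j)$ and $b_j=\alpha_j\chi(\omega_0x_j)$. By \eqref{eq:avoid},
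\begin{equation}\label{eq:sep}
\|h(x_j-x_k)\|\ge\min\{\kappa,h|x_j-x_k|\}\gtrapprox\delta_{jk}.
\end{equation}
Thus $|z_j-z_k|\gtrapprox\delta_{jk}$. In Lemma~\ref{lem:prony} we therefore have $|\phi_j(z_j)|\gtrapprox\Pi_j$, $\sigma_j\gtrapprox\delta_j$ and $r_j/\sigma_j\lessapprox c_0$, and the lemma applies if $c_0$ is small. Using the principal logarithm, set $\xi_j^\circ=x_j+\log(\tilde z_j/z_j)/(2\pi\mathrm jh)$. Then
\[
|\xi_j^\circ-x_j|\le\frac{r_j}h\lessapprox\frac{\epsilon}{\Omega|\alpha_j|\Pi_j^2}\le\frac{c_0}\Omega .
\]
For small $c_0$ the left side is at most $1/(2W)$. Since $|\omega_0|\le\Omega$, we also get
\[
|\alpha_j^\circ-\alpha_j|\lessapprox|\tilde b_j-b_j|+|\alpha_j|\Omega|\xi_j^\circ-x_j|\lessapprox\frac{\epsilon}{\Pi_j^2\delta_j}.
\]

(ii) Otherwise some $\zeta\in Z$ satisfies $|h(\zeta-x_j)-k|\le2h/W\le\kappa$ with $k\ne0$. This contradicts \eqref{eq:avoid}.

(iii) Let $\mathcal W$ be the set of all $hx_j$ and $h\xi_j^\circ$. It has at most $2n$ elements, and $|h\xi_j^\circ-hx_j|\le\kappa/4$. Call $w,w'\in\mathcal W$ \emph{far} if $|w-w'|>2\kappa$. The corresponding nodes then satisfy $h|x_j-x_k|>\kappa$, so \eqref{eq:sep} gives $\dist(w-w',\Z)\ge\kappa/2$. The imaginary parts of $w,w'$ are at most $\kappa/4$ in modulus, so $|\chi(w)-\chi(w')|\gtrapprox1$ for far pairs. Distinct points that are not far cannot differ by an integer. Hence $\chi$ is injective on $\mathcal W$.

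Fix $\omega=\omega_0+th\in[-\Omega,\Omega]$, so that $|t|\le4K$. Assign the value $\chi(tw)$ to the point $\chi(w)$, for $w\in\mathcal W$. We claim that the divided difference of these values over any subset of $\mathcal W$ is $\lessapprox1$ in modulus, and argue by induction on the size of the subset. If it contains a far pair, use the recursion for divided differences with denominator $\chi(w)-\chi(w')$. If not, fix an element $w_0$ of it and let $z_0=\chi(w_0)$. All its points $\chi(w)$ lie in $|z/z_0-1|\le\frac14$, and the assigned values are those of $\chi(tw_0)\exp(t\log(z/z_0))$. This function is analytic and $\lessapprox1$ in modulus on $|z/z_0-1|\le\frac12$, so Cauchy's formula for divided differences proves the claim.

By Newton's formula there is a polynomial $\psi=\sum_{k<2n}\psi_kz^k$ with $|\psi_k|\lessapprox1$ and $\psi(\chi(w))=\chi(tw)$ on $\mathcal W$. The function $s\mapsto(G^\circ-F)(\omega_0+sh)$ is a linear combination of the functions $\chi(sw)$, $w\in\mathcal W$. Hence
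\[
(G^\circ-F)(\omega)=\sum_{k<2n}\psi_k\,(G^\circ-F)(\omega_0+kh).
\]
By \eqref{eq:interp}, $G^\circ(\omega_0+kh)=m_k$, so the right side is $\lessapprox\epsilon$ in modulus.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs were counted in Sect.~\ref{sec:lpm}. Put $c=c_0/(C_0+2)$ and $T_0=\{\omega\in S:|e(\omega)|\le\epsilon\}$, so that $|T_0|\ge(1-\rho)|S|$.

\emph{Step 1: every node is within $1/(2W)$ of $\mathcal C$.} Fix $j$, and let $X$ be an integer nearest to $Wx_j$. Lemma~\ref{lem:many} with $T=T_0$ and $Z=\{x_1,\dots,x_n\}$ yields at least $\gamma N/2$ blocks $S_i$, each with a progression whose samples satisfy the hypotheses of Prop.~\ref{prop:one}. For such a block, $y=\lambda_i\re\xi_j^\circ$ belongs to $Y_i$ modulo $1$, and
\[
|a_iX/p_i-y|=\lambda_i|X/W-\re\xi_j^\circ|\le\bar\lambda/W=\eta .
\]
So the block votes for $X\bmod p_i$. At least $\gamma\nu/4$ primes have at least $\gamma R/4$ such blocks, since otherwise the total would be below $\gamma N/2$. By Prop.~\ref{prop:design}(c), $X/W\in\mathcal C$.

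\emph{Step 2: some model has score at most $(C_0+1)\epsilon$.} By Lemma~\ref{lem:many}, some progression in $T_0$ is collision-avoiding for $Z=\mathcal C\cup\{x_1,\dots,x_n\}$. Apply Prop.~\ref{prop:one} to its samples. By (i) and Step~1, $\dist(\re\xi_j^\circ,\mathcal C)\le1/W$. The other solutions of $\chi(h\xi)=\tilde z_j$ are $\xi_j^\circ+k/h$, $k\ne0$, and by (ii) their real parts are farther from $\mathcal C$. The model of this progression is therefore $G^\circ$. It is retained, because $|\re\xi_j^\circ|\le1$. By (iii), $|G^\circ-g|\le(C_0+1)\epsilon$ on $T_0$.

\emph{Step 3: the selected model is accurate.} Let $\tilde G$ have parameters $\tilde\alpha_j,\xi_j$. We know nothing about the progression it came from, and use only its score. By Step~2, $|\tilde G-g|\le(C_0+1)\epsilon$ on at least $(1-\rho)|S|$ points of $S$. Intersecting with $T_0$ gives a set $T$ with $|T|\ge(1-2\rho)|S|$ on which
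\[
|\tilde G-F|\le\epsilon':=(C_0+2)\epsilon\le c_0\epsilon_* .
\]
By Lemma~\ref{lem:many}, some progression $\{\omega_0+kh\}\subset T$ is collision-avoiding for $Z=\{x_j\}_{j}\cup\{\re\xi_j\}_{j}$. Apply Prop.~\ref{prop:one}, with $\epsilon'$ in place of $\epsilon$, to
\[
m_k:=\tilde G(\omega_0+kh)=\sum_jb_j'(z_j')^k,
\]
where $z_j'=\chi(h\xi_j)$ and $b_j'=\tilde\alpha_j\chi(\omega_0\xi_j)$. Prony's method succeeds on these numbers. The polynomial $\prod_j(z-z_j')$ solves its Hankel system, so by uniqueness the output is $(z_j',b_j')_j$. After relabeling, $\xi_j\in\xi_j^\circ+h^{-1}\Z$. Since $\re\xi_j\in Z$, part (ii) forces $\xi_j=\xi_j^\circ$, and then $\tilde\alpha_j=\alpha_j^\circ$. Parts (i) and (iii) now give the theorem with $C=C_0(C_0+2)$.
\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The blocks are almost surely disjoint. Note that $\rho-\rho_0=(1-2\rho)/2\ge\gamma/2$. Each sample falls in the exceptional set with probability at most
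\[
\frac{2\rho_0\Omega}{2\Omega-L\bar\lambda}\le\rho_0+\frac LK\le\rho-\frac\gamma4 .
\]
The proportions of such samples in the $N$ blocks are independent variables in $[0,1]$. By Hoeffding's inequality \cite{hoeffding}, their mean exceeds $\rho$ with probability at most $\exp(-N\gamma^2/8)$. This is at most $1/\Omega$, because $N\ge K^{20}\ln\Omega$ and $\gamma\ge1000/K$. Outside this event Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $g$ agree with the first signal on $\lfloor|S|/2\rfloor$ points and with the second on the rest.

(b) Let $\Omega\ge2n$, $\alpha_j=1$ and $x_j=y+(j-1)/\Omega$, so that $\epsilon_*=1$. Take $\epsilon=c$, and let $y$ range over a grid of step $3Cc/\Omega$ in $[-\frac12,0]$. This gives at least $\Omega/(6Cc)$ signals. They require distinct outputs, since $|\min_j\tilde x_j-y|\le Cc/\Omega$. Let the noise round $F(\omega)$ to a nearest point of $c(\Z+\mathrm j\Z)$. Every sample then takes one of at most $(2n/c+2)^2$ values. A method using at most $k$ samples must therefore satisfy $(2n/c+2)^{2k}\ge\Omega/(6Cc)$.
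\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The largest decimation parameter of DPM is $\lambda=\Omega/5\ge4$. Fix $0<\sigma<\min\{\lambda\Delta/2,1/(200A)\}$, and put
\[
x_2=x_1+\Delta,\qquad x_3=x_1+(\lfloor\lambda/2\rfloor+\sigma)/\lambda .
\]
Choose $x_1\in(-\frac12,-\frac14)$ so that no node lies on a bin edge. Then $x_3<\frac12$ and $x_3-x_2\ge\frac15$.

For $0<s<\sigma/(3\lambda)$, let $F_s$ have unit amplitudes and nodes $x_1+s$, $x_2$, $x_3-s$. Let $g=F_s$ at $\omega=k\lambda$, $0\le k\le5$, and $g=F$ elsewhere. At these six points,
\[
|F_s-F|=|\chi(s\omega)-1|\,|1-\chi(k(\sigma-\lambda s))|\le200\sigma\Omega s=:\epsilon .
\]
After subtracting $x_1$ and multiplying by $\lambda$, the nodes of $F_s$ become $\lambda s$, $\lambda\Delta$ and $\sigma-\lambda s$ modulo $1$, while $x_3$ becomes $\sigma$. The first three numbers are distinct and lie in $(0,\frac15]$. So Prony's method at $\lambda$ recovers the nodes of $F_s$ exactly modulo $1/\lambda$, and every alias is at distance at least $s$ from $x_3$.

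Suppose that DPM returns all nodes with error at most $A\epsilon/\Omega$, which is less than $s$. If $s$ is below the distance from the nodes to the bin edges, each selected bin is the bin of a true node, and hence contains a node of $F_s$. DPM then selects $\lambda$ and returns aliases obtained at $\lambda$. None of them is closer than $s$ to $x_3$, a contradiction.
\end{proof}

\end{document}
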